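# A short proof of the optimality of mixed policies for absorbing continuous-time Markov decision processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Vykertas and Zhang (2013) proved that, under drift, compactness and continuity conditions, a feasible absorbing continuous-time Markov decision process with $N$ total cost constraints has a stationary optimal policy that mixes $N+1$ deterministic stationary policies. We give a short proof based on one monotone value iteration and an induction on dimension in $\mathbb R^{N+1}$. No topology on measures is used. The state space is Polish, the rates may be unbounded, and policies may depend on the history. We keep the original drift and growth conditions, compact action sets and setwise continuity of the transition rates in the action. We drop all continuity in the state and the moment condition, and the costs need only be lower semicontinuous in the action. Strong duality follows under Slater's condition.

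*Keywords:* CTMDP; total cost; constrained optimality; mixed policy; value iteration

2020 Mathematics Subject Classification: Primary 90C40; Secondary 60J76

## 1. Introduction

An absorbing continuous-time Markov decision process (CTMDP) accumulates costs until it enters a set that it never leaves. In the constrained problem, one expected total cost is minimized while $N$ others are kept below given levels. The main result of Guo, Vykertas and Zhang [9, Theorem 5] is that, under their Conditions 1, 2(a), 3, 4 and 5(a)–(d) and with continuous costs, a feasible problem has an $(N+1)$-mixed stationary optimal policy.

Their proof characterizes the occupation measures and shows by Prokhorov's theorem that these form a compact set in a weighted weak topology. It then identifies the extreme performance vectors and applies a theorem of Dubins [3]. Related discrete-time results [5], [7], [14], [16] also combine a compactness theorem for measures with a description of extreme points. Dufour and Prieto-Rumeau [4] show that, in uniformly absorbing discrete-time models, every attained performance vector is that of a finite mixture. They need no continuity, but their result does not concern attainment of the optimum. Applying discrete-time results to a CTMDP also requires a reduction; see [10].

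Our proof starts from the *closed* convex hull $C\subset\mathbb R^{N+1}$ of the performance vectors of deterministic stationary policies. An optimal point of $C$ exists trivially, and the task is to realize it. A value iteration with a growing penalty shows that each exposed face of $C$ is the corresponding hull for a model with fewer actions. Induction on dimension then gives attainment and the bound $N+1$ together.

Compared with the proofs just mentioned, the simplifications are these.

1. No set of measures is topologized, so no tightness or compactness theorem for measures is needed.
2. Neither the occupation measures nor their extreme points are characterized, and Dubins' theorem is not used.
3. History-dependent policies enter only through one identity, which we prove from the definition of the process.

Beyond basic measure theory and the construction of the process, the proof quotes only a measurable selection theorem and separation in Euclidean space. Condition 5 of [9] is not needed.

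Several ingredients are borrowed. Restricting to conserving actions along a supporting hyperplane is the device of [9, Theorem 4]; see also [6] and [8]. The state-dependent normalization of the value iteration is from [9], and the nested compact sets argument is classical [18]. Lemma 3(b) is a statement of Danskin type [2]. Lemma 4 follows the textbook proof of the Minkowski–Carathéodory theorem, and descent through faces has long been used to prove closedness of attainable sets [15]. The policy in Lemma 5 is the usual disintegration of a mixture, as in [5]. What we have not seen elsewhere is the use of a penalized iteration to make the face reduction on the closed hull, before attainment is known.

Section 2 sets up the model, and Section 3 contains the value iteration. The main theorem is proved in Section 4. Section 5 deduces strong duality, Section 6 gives an example, and Section 7 concludes.

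## 2. Description of the mathematical model

**Notation.** Measurable means Borel measurable. We write $\eta(f)$ for $\int f\,d\eta$ and $\delta_x$ for the Dirac measure at $x$. Inequalities between vectors are componentwise. The dimension of a convex set is that of its affine hull.

### 2.1. Construction of the controlled process

The model is that of [9]. It consists of

- a Polish state space $S$ and a Borel action space $A$;
- admissible action sets $A(x)$, whose graph is measurable and contains the graph of a measurable map $S\to A$;
- a signed kernel $q(dy\mid x,a)$, nonnegative off $\{x\}$, with $q(S\mid x,a)=0$, where $q_x(a):=-q(\{x\}\mid x,a)$ satisfies $\bar q_x:=\sup_{a\in A(x)}q_x(a)<\infty$;
- an initial distribution $\gamma$.

A path has jump times $0=T_0<T_1<\cdots$ and successive states $Y_0,Y_1,\dots$, with $\xi_t=Y_n$ on $[T_n,T_{n+1})$. If there are finitely many jumps, the remaining $T_n$ equal $\infty$ and the corresponding $Y_n$ equal a cemetery point $x_\infty$. We also put $\xi_t=x_\infty$ for $t\ge T_\infty:=\lim_n T_n$.

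A *policy* is a predictable stochastic kernel $\pi(da\mid\omega,t)$ concentrated on $A(\xi_{t-})$. It is *stationary* if it has the form $\pi(da\mid\xi_{t-})$. It is *deterministic stationary*, and denoted by $\varphi$, if it equals $\delta_{\varphi(\xi_{t-})}$ for a measurable map $\varphi$.

The law $\mathrm P^\pi_\gamma$ is defined by $Y_0\sim\gamma$ and by the compensator of the jump measure [12], [13]. That is, for every nonnegative predictable $H$,

$$
\mathrm E^\pi_\gamma\sum_{n\ge1}\mathbf 1_{\{T_n<\infty\}}H(T_n,Y_n)
=\mathrm E^\pi_\gamma\int_0^{T_\infty}\!\!\int_A\int_{S\setminus\{\xi_{t-}\}}H(t,y)\,q(dy\mid\xi_{t-},a)\,\pi(da\mid\omega,t)\,dt. \tag{1}
$$

### 2.2. Absorbing CTMDP models

Let $c=(c_0,\dots,c_N)$ be measurable cost rates. Let $\Delta\subset S$ be a measurable set on which $A(x)=A$ and both $q$ and $c$ vanish. Put
$$X:=S\setminus\Delta,\qquad K:=\{(x,a):x\in X,\ a\in A(x)\}.$$
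Functions on $X$ or $K$ are taken to be zero at states outside $X$. Actions on $\Delta$ play no role. For $(x,a)\in K$, write

$$
\tilde Qu(x,a):=\int_{X\setminus\{x\}}u(y)\,q(dy\mid x,a),\qquad Qu(x,a):=\tilde Qu(x,a)-q_x(a)u(x).
$$

**Condition 1.** There are measurable functions $w,w':X\to[1,\infty)$ and positive constants $\rho,\rho',L',M'$ such that

(a) $Qw\le-\rho w$ and $Qw'\le-\rho'w'$ on $K$;

(b) $(\bar q_x+1)w'(x)\le L'w(x)$ on $X$;

(c) $|c_i|\le M'w'$ on $K$ for $i=0,\dots,N$;

(d) $\gamma(w)<\infty$.

This collects Conditions 1, 2(a) and 3 of [9]. A measurable function $u$ on $X$ or on a subset of $K$ is *$w'$-bounded* if $\|u\|:=\sup|u|/w'<\infty$. By (a) and (b), we have $\tilde Qw'\le q_x(a)w'\le L'w$. Hence every $w'$-bounded $u$ on $X$ satisfies

$$
|Qu|\le 2L'\|u\|\,w. \tag{2}
$$

The *occupation measure* of $\pi$ is the measure on $K$ given by

$$
\eta^\pi(f):=\mathrm E^\pi_\gamma\int_0^\infty\!\!\int_A f(\xi_t,a)\,\pi(da\mid\omega,t)\,dt .
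$$

**Lemma 1.** *Under Condition 1, every policy $\pi$ satisfies $\eta^\pi(w)\le\gamma(w)/\rho$, and*

$$
\eta^\pi(Qu)=-\gamma(u)\quad\text{for every $w'$-bounded function $u$ on $X$.} \tag{3}
$$

*Proof.* Write $\mathrm E=\mathrm E_\gamma^\pi$ and $\eta^\pi=\sum_{n\ge0}\eta_n$, where $\eta_n$ is the contribution of the time interval $(T_n,T_{n+1}]$. Let $h\ge0$ be measurable on $X$. In (1), take $H$ to be the indicator of this interval multiplied first by $h(y)$ and then by $h(\xi_{t-})$. This gives

$$
\mathrm E\,h(Y_{n+1})=\eta_n(\tilde Qh),\qquad
\mathrm E\big[h(Y_n)\mathbf 1_{\{T_{n+1}<\infty\}}\big]=\eta_n\big(q_x(a)h(x)\big). \tag{4}
$$

Since $\tilde Qw+\rho w\le q_x(a)w$, we obtain
$$\mathrm E\,w(Y_{n+1})+\rho\,\eta_n(w)\le\mathrm E\,w(Y_n).$$
Summing over $n$ proves the first claim.

In particular $\eta_n(K)<\infty$, so $T_{n+1}<\infty$ almost surely on $\{Y_n\in X\}$. The indicator in (4) can therefore be removed. Applying (4) to $u^+$, $u^-$ and $w'$ yields

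$$
\eta_n(Qu)=\mathrm E\,u(Y_{n+1})-\mathrm E\,u(Y_n),\qquad \mathrm E\,w'(Y_n)\le L'\eta_n(w)\to0 .
$$

Sum the first identity over $n$, as (2) permits, to get (3). ∎

The proof also gives $\sum_n\mathrm P^\pi_\gamma(Y_n\in X)<\infty$, so the process does not explode. By Lemma 1, the *performance vectors*
$$J(\pi):=\big(\eta^\pi(c_0),\dots,\eta^\pi(c_N)\big)$$
are well defined and form a bounded set. Given constants $d_1,\dots,d_N$, the constrained problem is

$$
J_0(\pi)\to\min_\pi\quad\text{subject to}\quad J_j(\pi)\le d_j,\quad j=1,\dots,N. \tag{5}
$$

A policy is *feasible* if it satisfies the constraints, and *optimal* if it also minimizes $J_0$ among all feasible policies.

**Definition 1.** A stationary policy $\pi$ is *$(N+1)$-mixed* if $\eta^\pi=\sum_{l=0}^Nb_l\eta^{\varphi_l}$ for some deterministic stationary policies $\varphi_l$ and weights $b_l\ge0$ with sum one.

## 3. Dynamic programming for unconstrained CTMDPs

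Our second assumption is Condition 4 of [9].

**Condition 2.** For each $x\in X$,

(a) $A(x)$ is compact;

(b) $Qu(x,\cdot)$ is continuous for $u=w$ and for every bounded measurable $u$ on $X$;

(c) $c_i(x,\cdot)$ is lower semicontinuous for $i=0,\dots,N$.

Under Conditions 1 and 2, $Qu(x,\cdot)$ is continuous for every $w'$-bounded $u$. Indeed, for measurable $h\ge0$, the function $Qh(x,\cdot)$ is the increasing limit of $Q(h\wedge k)(x,\cdot)$ over $k\ge h(x)$, so it is lower semicontinuous. Apply this to $h=L'\|u\|w\pm u$ and use the continuity of $Qw(x,\cdot)$.

A *submodel* is a measurable set $B\subset K$ whose sections $B(x)$, $x\in X$, are nonempty and compact. Let $\Phi(B)$ be the set of deterministic stationary policies with $\varphi(x)\in B(x)$ for all $x\in X$. We use the following selection theorem; see [1, Corollary 1] or [11].

> If $B$ is a submodel and $F:B\to\mathbb R$ is measurable and lower semicontinuous in $a$, then $x\mapsto\min_{a\in B(x)}F(x,a)$ is measurable, and some $\varphi\in\Phi(B)$ attains the minimum at every $x\in X$.

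In particular, $\Phi(B)\neq\emptyset$. The next lemma is the only limiting argument of dynamic programming that we need.

**Lemma 2.** *Assume Conditions 1 and 2, and let $B$ be a submodel. Let $f,g:B\to\mathbb R$ be measurable and lower semicontinuous in $a$, with $f$ $w'$-bounded and $g\ge0$. Suppose that $B':=\{g=0\}$ has nonempty sections, so that it is a submodel. Then there are $w'$-bounded functions $u_n\uparrow u_\infty$ on $X$ such that*

$$
f+ng+Qu_n\ge0\quad\text{on }B,\qquad n=0,1,\dots, \tag{6}
$$

$$
\min_{a\in B'(x)}\{f(x,a)+Qu_\infty(x,a)\}=0,\qquad x\in X. \tag{7}
$$

*Proof.* Put $R:=\|f\|/\rho'$ and $m:=L'w$. Since $m(x)>\bar q_x$, the map
$$u\mapsto mu+Qu=(m-q_x(a))u+\tilde Qu$$
preserves order. Starting from $u_0:=-Rw'$, define

$$
F_n:=f+ng+mu_n+Qu_n,\qquad u_{n+1}(x):=\frac1{m(x)}\min_{a\in B(x)}F_n(x,a).
$$

We check inductively that $u_n\le u_{n+1}\le Rw'$. Together with the selection theorem, this also shows that each $u_n$ is well defined and $w'$-bounded.

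- Since $Qu_0\ge R\rho'w'\ge-f$, we have $F_0\ge mu_0$, and so $u_1\ge u_0$.
- If $u_n\ge u_{n-1}$, then $F_n\ge F_{n-1}$, and so $u_{n+1}\ge u_n$.
- If $u_n\le Rw'$, then on $B'$ we have $F_n\le f+mRw'+RQw'\le mRw'$, and so $u_{n+1}\le Rw'$.

Thus $u_n\uparrow u_\infty$ with $|u_\infty|\le Rw'$, and $Qu_n\to Qu_\infty$ pointwise by dominated convergence. The inequality $F_n\ge mu_{n+1}\ge mu_n$ is (6). Letting $n\to\infty$ in (6) gives $f+Qu_\infty\ge0$ on $B'$.

Now fix $x$. The sets
$$\{a\in B(x):F_n(x,a)\le m(x)u_\infty(x)\}$$
are compact and decreasing. They are nonempty because $u_{n+1}\le u_\infty$, so they have a common point $a$. At this point $ng(x,a)$ stays bounded, whence $g(x,a)=0$. Letting $n\to\infty$ then gives $f(x,a)+Qu_\infty(x,a)\le0$. This proves (7). ∎

**Theorem 1.** *Assume Conditions 1 and 2. Let $B$ be a submodel, and let $f:B\to\mathbb R$ be $w'$-bounded and lower semicontinuous in $a$.*

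(a) *The Bellman equation*
$$
\min_{a\in B(x)}\{f(x,a)+Qu(x,a)\}=0,\qquad x\in X, \tag{8}
$$
*has a $w'$-bounded solution $u$.*

(b) *For any such $u$, put $g:=f+Qu$. Then $B':=\{g=0\}$ is a submodel. If $\eta^\pi$ is concentrated on $B$, then*
$$
\eta^\pi(f)=\gamma(u)+\eta^\pi(g)\ge\gamma(u), \tag{9}
$$
*with equality throughout for every policy in $\Phi(B')$.*

*Proof.* Part (a) is Lemma 2 with zero penalty. In (b), the function $g$ is nonnegative, is lower semicontinuous in $a$, and vanishes somewhere in each section. So $B'$ is a submodel, and (9) follows from (3). ∎

Taking $B=K$, $f=c_0$ and $\gamma=\delta_x$ shows that $u$ is the value function of the unconstrained problem. It is therefore the only $w'$-bounded solution of (8), and every policy in $\Phi(B')$ is optimal from all initial states.

## 4. Finite-dimensional approach for constrained CTMDPs

### 4.1. Faces of the performance set

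For a submodel $B$, define the nonempty compact convex set

$$
C(B):=\overline{\operatorname{conv}}\,\{J(\varphi):\varphi\in\Phi(B)\}\subset\mathbb R^{N+1}.
$$

We use two standard facts about a nonempty compact convex set $C$ in Euclidean space [17, Section 11].

- A point $v$ belongs to $C$ if and only if $\lambda\cdot v\ge\min_{z\in C}\lambda\cdot z$ for all $\lambda$.
- Each boundary point of $C$ minimizes some nonzero linear function over $C$. At a relative boundary point, this function can be chosen nonconstant on $C$.

**Lemma 3.** *Assume Conditions 1 and 2, and suppose that $c$ is continuous in $a$.*

(a) *For every policy $\pi$, we have $J(\pi)\in C(K)$.*

(b) *For every submodel $B$ and every $\lambda\in\mathbb R^{N+1}$, the set $G$ of minimizers of $\lambda\cdot v$ over $C(B)$ equals $C(B')$ for some submodel $B'\subset B$.*

*Proof.* (a) For each $\lambda$, Theorem 1 with $f=\lambda\cdot c$ gives $\varphi\in\Phi(K)$ such that $\lambda\cdot J(\pi)\ge\lambda\cdot J(\varphi)$. Hence $J(\pi)\in C(K)$.

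(b) Take $u$, $g$ and $B'$ from Theorem 1 with $f=\lambda\cdot c$. By (9),

$$
\lambda\cdot J(\varphi)-\gamma(u)=\eta^\varphi(g)\ge0,\qquad\varphi\in\Phi(B),
$$

with equality for $\varphi\in\Phi(B')$. Therefore $G=\{v\in C(B):\lambda\cdot v=\gamma(u)\}$ and $C(B')\subset G$.

For the converse, fix $v\in G$ and $\theta\in\mathbb R^{N+1}$. Apply Lemma 2 to the cost $\theta\cdot c$ and the penalty $g$. Integrating (6) against $\eta^\varphi$ and using (3), we get

$$
\theta\cdot J(\varphi)+n\big(\lambda\cdot J(\varphi)-\gamma(u)\big)\ge\gamma(u_n),\qquad\varphi\in\Phi(B).
$$

The left side is affine in $J(\varphi)$, so the inequality extends to every point of $C(B)$. At $v$ the penalty term vanishes. Hence $\theta\cdot v\ge\gamma(u_n)$ for all $n$, and so $\theta\cdot v\ge\gamma(u_\infty)$.

By (7), $u_\infty$ solves the Bellman equation on $B'$ for the cost $\theta\cdot c$. Theorem 1(b) therefore gives $\psi\in\Phi(B')$ with $\gamma(u_\infty)=\theta\cdot J(\psi)$. Thus $\theta\cdot v\ge\min_{z\in C(B')}\theta\cdot z$. As $\theta$ was arbitrary, $v\in C(B')$. ∎

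**Lemma 4.** *Under the assumptions of Lemma 3, let $B$ be a submodel with $\dim C(B)\le k$. Then every $v\in C(B)$ is a convex combination of at most $k+1$ vectors $J(\varphi)$ with $\varphi\in\Phi(B)$.*

*Proof.* We use induction on $k$. Choose any $\varphi\in\Phi(B)$. If $v=J(\varphi)$, as must be the case when $k=0$, there is nothing to prove.

Otherwise, let $v'$ be the last point of $C(B)$ on the ray from $J(\varphi)$ through $v$. It lies on the relative boundary, so it minimizes a linear function that is nonconstant on $C(B)$. The set of minimizers has dimension at most $k-1$, and by Lemma 3(b) it equals $C(B')$ for a submodel $B'\subset B$. By induction, $v'$ is a convex combination of at most $k$ vectors of the required kind. Since $v$ lies between $J(\varphi)$ and $v'$, the claim follows. ∎

### 4.2. Optimality of mixed policies

It remains to realize a mixture by a stationary policy.

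**Lemma 5.** *Assume Condition 1. Every convex combination $\eta=\sum_{l=0}^Nb_l\eta^{\varphi_l}$, with the $\varphi_l$ deterministic stationary, is the occupation measure of a stationary policy.*

*Proof.* Let $\mu_l$ be the marginal of $\eta^{\varphi_l}$ on $X$, and let $\mu:=\sum_lb_l\mu_l$. Choose measurable versions $p_l\ge0$ of $d(b_l\mu_l)/d\mu$ whose sum is one everywhere, and set

$$
\pi(da\mid x):=\sum_{l=0}^Np_l(x)\,\delta_{\varphi_l(x)}(da).
$$

Then $\eta(dx,da)=\mu(dx)\pi(da\mid x)$. Since $\pi$ is stationary, $\eta^\pi$ has the same form with its own marginal in place of $\mu$.

Let $f$ be bounded and measurable on $K$. Consider the model with a single action, transition rates $\int q(dy\mid x,a)\pi(da\mid x)$ and cost rate $\int f(x,a)\pi(da\mid x)$. It satisfies Condition 1 with the same $w$ and $w'$, and it satisfies Condition 2 trivially. Theorem 1(a) gives a $w'$-bounded $u$ such that

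$$
\int_A\{f(x,a)+Qu(x,a)\}\,\pi(da\mid x)=0,\qquad x\in X .
$$

Consequently $f+Qu$ integrates to zero under both $\eta$ and $\eta^\pi$. Both measures satisfy (3), the former by linearity. Hence $\eta(f)=\gamma(u)=\eta^\pi(f)$, and so $\eta=\eta^\pi$. ∎

We can now prove the main theorem.

**Theorem 2.** *If Conditions 1 and 2 hold and problem (5) has a feasible policy, then it has an $(N+1)$-mixed optimal policy.*

*Proof.* (i) Suppose first that $c$ is continuous in $a$. This case already contains Theorem 5 of [9].

By Lemma 3(a), the compact set
$$\{v\in C(K):v_j\le d_j,\ j=1,\dots,N\}$$
contains the performance vector of every feasible policy. Let $v^*$ minimize $v_0$ over this set. Lowering $v_0^*$ takes us out of $C(K)$, so $v^*$ is a boundary point of $C(K)$. It therefore minimizes $\lambda\cdot v$ over $C(K)$ for some $\lambda\ne0$.

The set of minimizers lies in a hyperplane, so it has dimension at most $N$. By Lemmas 3(b) and 4,
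$$v^*=\sum_{l=0}^Nb_lJ(\varphi_l)$$
for some deterministic stationary $\varphi_l$ and convex weights $b_l$. Lemma 5 gives an $(N+1)$-mixed policy $\pi^*$ with $J(\pi^*)=v^*$. This policy is feasible and optimal.

(ii) For lower semicontinuous costs, we let the controller overpay. Define a lifted model with action space $A\times\mathbb R^{N+1}$ and, for $x\in X$, admissible sets

$$
\hat A(x):=\{(a,z):a\in A(x),\ c_i(x,a)\le z_i\le M'w'(x),\ i=0,\dots,N\}.
$$

Its transition rates are $q(dy\mid x,a)$ and its cost vector is $z$. The sets $\hat A(x)$ have a measurable graph, and they are nonempty and compact by Conditions 1(c), 2(a) and 2(c). Thus the lifted model satisfies Conditions 1 and 2 and has continuous costs.

Every original policy lifts, through $z=c(x,a)$, to a policy with the same performance vector. So the lifted problem is feasible, and its value is at most that of (5). By (i), it has an optimal performance vector
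$$\hat v=\sum_{l=0}^Nb_l\hat J(\varphi_l,\zeta_l),$$
where the $(\varphi_l,\zeta_l)$ are deterministic stationary policies of the lifted model.

The policies $\varphi_l$ and $(\varphi_l,\zeta_l)$ generate the same state process, so $J(\varphi_l)\le\hat J(\varphi_l,\zeta_l)$. Lemma 5 now gives an $(N+1)$-mixed policy $\pi^*$ of the original model with $J(\pi^*)\le\hat v$. Hence $\pi^*$ is feasible and optimal, and the two problems have the same value. ∎

**Remark 1.** When $c$ is continuous in $a$, Lemmas 3(a), 4 and 5 show that the set of all performance vectors equals $C(K)$. It is therefore compact and convex, and its extreme points come from deterministic stationary policies. This recovers Theorem 4 of [9].

## 5. Linear programming formulation and strong duality

The primal program of [9], written without slack variables, is taken over the measures $\eta\ge0$ on $K$ with $\eta(w)<\infty$:

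$$
\begin{aligned}
&\eta(c_0)\to\min\\
\text{subject to}\quad&\gamma(\Gamma)+\eta(Q\mathbf 1_\Gamma)=0\ \text{ for all measurable }\Gamma\subset X,\\
&\eta(c_j)\le d_j,\quad j=1,\dots,N.
\end{aligned}\tag{10}
$$

Finite measures on a Borel space are Radon, so this is the class of measures used in [9]. The dual program is taken over $w'$-bounded functions $h$ on $X$ and numbers $\lambda_1,\dots,\lambda_N\ge0$:

$$
\gamma(h)-\sum_{j=1}^N\lambda_jd_j\to\max\quad\text{subject to}\quad c_0+\sum_{j=1}^N\lambda_jc_j+Qh\ge0\ \text{ on }K. \tag{11}
$$

**Condition 3.** Some policy satisfies all the constraints in (5) strictly.

**Theorem 3.** *Under Conditions 1–3, programs (10) and (11) have optimal solutions, and both values equal the value of (5).*

*Proof.* If $\eta$ is feasible for (10), then $\eta(Qh)=-\gamma(h)$ for simple $h$. By (2) and dominated convergence, this extends to all $w'$-bounded $h$. Integrating the constraint in (11) against $\eta$ then shows that no dual objective value exceeds $\eta(c_0)$.

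Let $\pi^*$ be the policy of Theorem 2. By Lemma 1, $\eta^{\pi^*}$ is feasible for (10). It thus suffices to find a dual feasible point with objective value $J_0(\pi^*)$.

Suppose that $c$ is continuous in $a$. A convex program in Euclidean space with finite value and a strictly feasible point has a Lagrange multiplier [17, Corollary 28.2.1]. Applied to the program over $C(K)$ in the proof of Theorem 2, this gives $\lambda_j\ge0$ with

$$
J_0(\pi^*)=\min_{v\in C(K)}\Big\{v_0+\sum_{j=1}^N\lambda_j(v_j-d_j)\Big\}.
$$

Let $h$ solve (8) for $B=K$ and $f=c_0+\sum_j\lambda_jc_j$. Then $(h,\lambda)$ is feasible for (11). By Theorem 1(b), the minimum above equals $\gamma(h)-\sum_j\lambda_jd_j$, as required.

For lower semicontinuous costs, find $(h,\lambda)$ in the lifted model, which has the same value and also satisfies Condition 3. Then put $z=c(x,a)$ in its dual constraint. ∎

## 6. Example

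**Example 1.** Let $X$ be any nonempty Polish space, let $\Delta=\{\partial\}$, and let $A(x)=\{0,\dots,N\}$. Fix $x_0\in X$, and for $x\in X$ put

$$
q(\cdot\mid x,a)=\delta_\partial-\delta_x,\qquad c_i(x,a)=-\mathbf 1_{\{a=i\}},\qquad d_j=-\frac1{N+1},\qquad\gamma=\delta_{x_0}.
$$

Conditions 1 and 2 hold with $w=w'=1$. The occupation measures are the probability measures on $\{x_0\}\times A$, and the only optimal one is uniform. Deterministic stationary policies give Dirac measures, so all $N+1$ of them are needed. If $X$ is not $\sigma$-compact, the moment condition 5(b) of [9] fails, while Theorem 2 still applies.

## 7. Conclusion

Under Conditions 1 and 2, one penalized value iteration solves the Bellman equation and identifies the faces of the performance set. Convexity in $\mathbb R^{N+1}$ then yields an $(N+1)$-mixed optimal policy for every feasible problem, and strong duality under Slater's condition. The argument bypasses the compactness of the set of occupation measures [9, Theorem 3] and does not reprove it.
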